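# Data assimilation with a movable sensor: nearly sharp observation counts for affinely parameterized models, and application to acoustics

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We consider state estimation for a system whose best-knowledge model depends affinely on $P$ parameters. The system is observed without noise by a sensor that can be repositioned between readings. The available readings must reproduce the norm of the state space: point values for $L^2$, or values and first derivatives for $H^1$. Given bounds $\epsilon$ on the model error and $R$ on the norm of the state, we construct a randomized procedure that attains error $\mathcal O(\epsilon)$ with probability at least $3/4$. It takes $\mathcal O(P\log(P\log(R/\epsilon)))$ readings if the model is strongly monotone and Lipschitz, possibly nonlinear. It takes $\mathcal O(P^2\log(P\log(R/\epsilon)))$ readings if the model is linear and only inf-sup stable. The constants depend only on the condition number of the model. Neither power of $P$ can be lowered in its class. We also give a convection–diffusion problem and an accuracy for which $\mathcal O(P\log P)$ sequential readings suffice, whereas any array fixed in advance needs $2^{P-3}$ sensors. For an acoustic resonator, we add the low-frequency modes to the parameters and obtain a bound whose constants do not depend on the distance to resonance.

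KEY WORDS: variational data assimilation; parameterized partial differential equations; sequential design of experiment; inf-sup stability; robotic data acquisition; acoustics

## 1. INTRODUCTION

A parameterized model confines the state of a physical system to the neighborhood of a set described by a few numbers. One would hope that comparably few measurements suffice to locate the state. We determine, up to a logarithmic factor, the worst-case number of local measurements required for two broad classes of affinely parameterized models.

Our setting is that of Maday, Patera, Penn and Yano [1]. A best-knowledge model defines a manifold $\mathcal M^{\rm bk}=\{u^{{\rm bk},\mu}:\mu\in\mathcal D\}$, $\mathcal D\subset\mathbb R^P$, in a Hilbert space $\mathcal U$. We seek an estimate $u^*$ of the true state from $M$ observations, with an error comparable to the model error ${\rm dist}(u^{\rm true},\mathcal M^{\rm bk})$. The parameterized-background data-weak (PBDW) method of [1] replaces the manifold by a linear space of dimension $N$ and requires $M\ge N$. Its experimental cost is therefore tied to the Kolmogorov width of the manifold, and $N$ may have to be exponentially larger than $P$.

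The experiment in [1] suggests a way out. There, a robot carries a single microphone through an acoustic resonator. A reading takes about three seconds, and the subsequent estimation takes less than a millisecond. Readings are thus the scarce resource, and each position could be chosen in the light of the earlier readings. We show that this freedom can reduce the number of readings exponentially.

We can place the question among several lines of work. In linear estimation, PBDW is optimal when the prior information is proximity to a linear space [2]. Greedy sensor selection and the best affine estimator are studied in [3, 4]. In nonlinear estimation, the closest work is that of Cohen, Dahmen, Mula and Nichols [5], who pass the Kolmogorov barrier for a given sensor array by subdividing the parameter domain. General nonlinear spaces are treated in [6] under an inverse stability hypothesis on the sensors. Uniqueness from finitely many random measurements is studied for analytic classes in [7], and polynomial-time statistical estimators for particular PDEs are given in [8]. Random projections embed smooth manifolds stably [9], but they are not local measurements.

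In sampling theory, Christoffel sampling gives nearly linear sample counts for linear spaces [10]. Gruhlke, Nouy and Trunschke [11] apply it to successive linearizations of a nonlinear class. They obtain convergence to stationary points, and global bounds under Polyak–Łojasiewicz conditions. Our basic step uses a regularized version of their quasi-projection. To our knowledge, no bound polynomial in $P$ and $\log(1/\epsilon)$ was available for local observations of general models in our two classes.

Our contributions are as follows.

1. We prove that $\mathcal O(P\log(P\log(R/\epsilon)))$ readings suffice for strongly monotone models, and that $\mathcal O(P^2\log(P\log(R/\epsilon)))$ suffice for linear inf-sup stable models (Theorem 2). We need no identifiability of the parameter, no additional spatial regularity, and no initial guess.
2. We prove worst-case lower bounds of order $P$ and $P^2$ (Theorem 3). Hence the passage from coercivity to inf-sup stability changes the order of the experimental cost.
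3. We show that fixed arrays with arbitrary estimators, and PBDW with arbitrary observation functionals, can require exponentially more observations (Theorem 4).
4. We show that an update space restores the nearly linear count under a Gårding inequality, with its dimension added to $P$. We apply this idea to acoustics (Proposition 6 and Theorem 5).

The method rests on two ideas. The first is to rebuild the background space at each step from the affine terms of the current residual. These terms are familiar from reduced basis error estimation [12]. Their span need not approximate the manifold, but it always captures a fixed fraction of the current error. The second idea is to use mostly the same readings at every level of accuracy. Samples are recycled for nested linear spaces in [13], but our spaces depend on the data, so that reuse creates bias. We remove the bias by a random perturbation of the parameter, adapting a device of Saks and Zhou [14] for reusing random bits. A telescoping estimate along a regularization path then bounds the total number of new readings.

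We assume noise-free readings, a known bound on the model error, and a sensor that can reach the whole domain. Computational subproblems are solved exactly. We count readings and do not charge for travel.

Section 2 contains the formulation and its analysis. Section 3 gives the lower bounds, and Section 4 treats the resonator.

## 2. FORMULATION

### 2.1. Preliminaries

Let $\mathcal U$ be a separable real Hilbert space. Complex spaces are treated as real ones. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $C$ for absolute constants. We abbreviate $u^{\rm true}$ to $u$. This state is arbitrary but fixed, and all probabilities refer to the random choices of the procedure.

The *library* of observations is indexed by a $\sigma$-finite measure space $(X,\nu)$. We assume that $v\mapsto(\ell_x(v))_{x\in X}$ is a linear isometry into $L^2(\nu)$:
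$$(v,w)=\int_X\ell_x(v)\,\ell_x(w)\,d\nu(x).\tag{1}$$
One observation returns $\ell_x(u)$ for a chosen $x$. Condition (1) holds for point values in $L^2(\Omega)$, for values and first partial derivatives in $H^1(\Omega)$, and for coordinates in a Euclidean space. We fix a jointly measurable representative of $(v,x)\mapsto\ell_x(v)$. In the estimates below, functions are evaluated only at Poisson points independent of them, so null sets play no role.

We consider two classes of models. In both, $0<\alpha\le\gamma$ and $\kappa=\gamma/\alpha$.

**(M) Strongly monotone models.** Here $\mathcal D=[-1,1]^P$ and $G(u^{{\rm bk},\mu};\mu)=0$. The Riesz representation of the residual, $G(\cdot;\mu):\mathcal U\to\mathcal U$, is affine in $\mu$ and satisfies
$$(G(v;\mu)-G(w;\mu),v-w)\ge\alpha\|v-w\|^2,\qquad \|G(v;\mu)-G(w;\mu)\|\le\gamma\|v-w\|$$
for all $v,w\in\mathcal U$ and $\mu\in\mathcal D$.

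**(S) Inf-sup stable models.** Here $A(\mu)u^{{\rm bk},\mu}=f(\mu)$, where $A(\mu)=A_0+\sum_j\mu_jA_j$ maps $\mathcal U$ linearly into a Hilbert space and $f(\mu)=f_0+\sum_j\mu_jf_j$. We require $\|A(\mu)\|\le\gamma$ on $[-1,1]^P$. The domain $\mathcal D$ is any nonempty subset of this cube on which $A(\mu)$ is invertible with $\|A(\mu)^{-1}\|\le1/\alpha$.

We treat both classes through one notion. A *contractive form* of size $Q\ge1$ and gap $a\in(0,1]$ consists of a nonempty compact convex set $\Theta\subset\mathbb R^Q$ and a map
$$\Phi(v;\theta)=\Phi_0(v)+L(v)\theta\in\mathcal U,\qquad v\in\mathcal U,\ \theta\in\mathbb R^Q,$$
with $L(v):\mathbb R^Q\to\mathcal U$ linear, such that for all $v,w\in\mathcal U$ and $\theta\in\Theta$,
$$\|\Phi(v;\theta)-\Phi(w;\theta)\|\le(1-a)\|v-w\|,\tag{2}$$
$$\|L(v)-L(w)\|_{\rm HS}\le\|v-w\|,\qquad|\theta|^2\le Q.\tag{3}$$
Its *defect* is $r(v;\theta)=v-\Phi(v;\theta)$.

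**Proposition 1.** *Models of classes (M) and (S) have contractive forms of size $P$ and $(P+1)^2$, respectively, with gap $a=1/(2\kappa^2)$ and*
$$\min_{\theta\in\Theta}\|r(v;\theta)\|\le{\rm dist}(v,\mathcal M^{\rm bk})\qquad\forall v\in\mathcal U.$$

*Proof.* For class (M), take $\Theta=\mathcal D$ and $\Phi(v;\mu)=v-\alpha\gamma^{-2}G(v;\mu)$. Expanding the square gives the Lipschitz constant $(1-\kappa^{-2})^{1/2}\le1-a$. Averaging the square of (2) over the vertices of the cube gives
$$\|\Phi_0(v)-\Phi_0(w)\|^2+\|L(v)-L(w)\|_{\rm HS}^2\le\|v-w\|^2,$$
and hence (3). Moreover $\|r(v;\mu)\|\le\kappa^{-1}\|v-u^{{\rm bk},\mu}\|$.

For class (S), index $\theta$ by pairs $0\le i,j\le P$ and set
$$\Phi(v;\theta)=v-\gamma^{-2}\sum_{i,j}\theta_{ij}A_i^*(A_jv-f_j),$$
$$\Theta=\Big\{\theta=\theta^T:\ |\theta|\le P+1,\ \ \alpha^2I\preceq\sum_{i,j}\theta_{ij}A_i^*A_j\preceq\gamma^2I\Big\}.$$
Then (2) holds with constant $1-\kappa^{-2}$. Averaging over the vertices gives $\sum_j\|A_jh\|^2\le\gamma^2\|h\|^2$, and likewise for the adjoints. Thus $\sum_{i,j}\|A_i^*A_jh\|^2\le\gamma^4\|h\|^2$, which proves (3). For $\mu\in\mathcal D$, put $\mu_0=1$ and $\theta_{ij}=\mu_i\mu_j$. Then $\theta\in\Theta$ and $r(v;\theta)=\gamma^{-2}A(\mu)^*A(\mu)(v-u^{{\rm bk},\mu})$, whose norm is at most $\|v-u^{{\rm bk},\mu}\|$. □

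We now fix a contractive form.

### 2.2. Unlimited-observations step

Let $v$ be the current estimate. We use the affine space $\Phi(v;\mathbb R^Q)$ as background. Given a center $\bar\theta\in\mathbb R^Q$ and a weight $s>0$, write $L=L(v)$ and
$$\Psi=\sqrt s\,L(I+sL^*L)^{-1/2},\qquad K=\Psi\Psi^*.$$
Note that $\|\Psi\|\le1$. If $u$ were known, its regularized fit in the background would be
$$\bar v=\Phi(v;\bar\theta)+K\big(u-\Phi(v;\bar\theta)\big).$$

**Proposition 2.** *For every $\theta\in\Theta$,*
$$\|u-\bar v\|^2\le(1-a)\|u-v\|^2+a^{-1}\|r(u;\theta)\|^2+s^{-1}|\theta-\bar\theta|^2.$$

*Proof.* Put $g=u-\Phi(v;\bar\theta)$. The minimizer $\xi_*$ of $\|g-L\xi\|^2+s^{-1}|\xi|^2$ satisfies $L\xi_*=Kg$. Comparison with $\xi=\theta-\bar\theta$ gives
$$\|u-\bar v\|^2\le\|u-\Phi(v;\theta)\|^2+s^{-1}|\theta-\bar\theta|^2.$$
By (2), $\|u-\Phi(v;\theta)\|\le(1-a)\|u-v\|+\|r(u;\theta)\|$. Convexity of the square, with weights $1-a$ and $a$, completes the proof. □

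The estimate holds for every $v$, however far it is from $u$. This is the source of global convergence.

### 2.3. Limited-observations step

Let $\psi(x)\in\mathbb R^Q$ collect the values of $\ell_x$ on the columns of $\Psi$. Put
$$\Lambda(x)=|\psi(x)|^2,\qquad m=2/a.$$
Then $\int\Lambda\,d\nu=\|\Psi\|_{\rm HS}^2\le Q$. Let $\mathcal N$ be a Poisson process on $X\times(0,\infty)$ with intensity $d\nu\,dh$. We observe $u$ at the points of $\mathcal N$ below the graph of $m\Lambda$, and set
$$v^+=\Phi(v;\bar\theta)+K\big(v-\Phi(v;\bar\theta)\big)+\Psi\sum_{\substack{(x,h)\in\mathcal N\\ h\le m\Lambda(x)}}\frac{\ell_x(u)-\ell_x(v)}{m\Lambda(x)}\,\psi(x).\tag{4}$$
We write $v^+={\rm STEP}(v,\bar\theta,s,\mathcal N)$.

For the analysis only, let $(\chi_i)$ be an orthonormal basis of the range of $L(u)$, and put $\Lambda_*(x)=\sum_i\ell_x(\chi_i)^2$. Then $\int\Lambda_*\,d\nu\le Q$.

**Proposition 3.** *For fixed $v,\bar\theta,s$ and every $\theta\in\Theta$,*
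$$\mathbb E\|u-v^+\|^2\le(1-a/2)\|u-v\|^2+a^{-1}\|r(u;\theta)\|^2+s^{-1}|\theta-\bar\theta|^2.\tag{5}$$
*Moreover, there is a function $\varphi\ge0$, determined by $u,v,s$, such that*
$$\Lambda\le2\Lambda_*+2\varphi\quad\nu\text{-a.e.},\qquad\int\varphi\,d\nu\le s\|u-v\|^2.\tag{6}$$

*Proof.* We use Campbell's formulas [15]: for a Poisson process of finite intensity $\lambda$ and a vector-valued $g\in L^2(\lambda)$, the sum of $g$ over the points has mean $\int g\,d\lambda$ and total variance $\int|g|^2d\lambda$. By (1), the sum in (4) has mean $\Psi^*(u-v)$. Its total variance is
$$\int_{\Lambda>0}m\Lambda\,\frac{\ell_x(u-v)^2|\psi|^2}{m^2\Lambda^2}\,d\nu\le\frac a2\|u-v\|^2.$$
Hence $\mathbb Ev^+=\bar v$, and (5) follows from Proposition 2 and $\|\Psi\|\le1$.

Let $\Pi_*$ be the orthogonal projection onto the range of $L(u)$. Split $\psi=\psi'+\psi''$ according to $\Psi=\Pi_*\Psi+(I-\Pi_*)\Psi$. The matrix of $\Pi_*\Psi$ in the basis $(\chi_i)$ has norm at most one, so $|\psi'|^2\le\Lambda_*$. Next,
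$$(I-\Pi_*)\Psi=\sqrt s\,(I-\Pi_*)\big(L(v)-L(u)\big)(I+sL^*L)^{-1/2}.$$
By (3), the squared Hilbert–Schmidt norm of this operator is at most $s\|u-v\|^2$. Take $\varphi=|\psi''|^2$. □

If $\|u\|\le R$ and the smallest defect of $u$ is at most $\epsilon$, we may iterate (4) from $v=0$ with $\bar\theta=0$, $s=Q/\epsilon^2$, and fresh Poisson processes. For fixed $a$, estimate (5) then gives mean square error $\mathcal O(\epsilon^2)$ from $\mathcal O(Q\log(R/\epsilon))$ readings on average. Estimate (6) suggests that we can do much better, since all sampling intensities are dominated, up to a remainder, by the single function $2\Lambda_*$.

### 2.4. Sequential procedure: reuse of observations

Let $\epsilon>0$ and $R\ge2\epsilon$ be given. Define
$$J=\lceil\log_2(R/\epsilon)\rceil,\qquad\zeta=\frac a{2\sqrt J},\qquad b=1+\frac a4.$$
Let $T$ be the least integer for which $B:=b^T\ge(130JQ/a)^6$, and set
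$$s_j=Q\epsilon^{-2}B^{\,j-J-2},\qquad j=0,\dots,J+2.$$
Since $\log b\ge a/5$, we have $T\le Ca^{-1}\log(2JQ/a)$.

For $v\in\mathcal U$ and $s>0$, introduce
$$F_{v,s}(\theta)=|\theta|^2+s\|r(v;\theta)\|^2,\qquad|\xi|_{v,s}^2=|\xi|^2+s\|L(v)\xi\|^2.$$
Let $\theta_{v,s}$ minimize the quadratic function $F_{v,s}$ over $\Theta$. Its optimality condition gives
$$F_{v,s}(\theta)\ge F_{v,s}(\theta_{v,s})+|\theta-\theta_{v,s}|_{v,s}^2\qquad\forall\theta\in\Theta.\tag{7}$$
We surround the minimizer by the ellipsoid
$$\mathcal E(v,s)=\{\theta\in\mathbb R^Q:|\theta-\theta_{v,s}|_{v,s}\le\zeta\}.$$
Every $\bar\theta\in\mathcal E(v,s)$ is within $\zeta\le a/2$ of $\Theta$. By (2) and (3), $\Phi(\cdot;\bar\theta)$ is therefore a contraction with constant $1-a/2$.

> **Algorithm 1**
>
> Take independent Poisson processes $\mathcal N_0,\dots,\mathcal N_{2T-1}$, and set $w_1=0$.
>
> For $j=1,\dots,J$:
>
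> 1. Draw $\bar\theta_j$ uniformly from $\mathcal E(w_j,s_j)$.
> 2. Let $v_{j,0}$ be the fixed point of $\Phi(\cdot;\bar\theta_j)$.
> 3. For $t=0,\dots,2T-1$, set $v_{j,t+1}={\rm STEP}(v_{j,t},\bar\theta_j,s_jb^t,\mathcal N_t)$. Take a reading only at points not read before.
> 4. Set $w_{j+1}=v_{j,2T}$.
>
> Return $u^*=w_{J+1}$. If more than $10^4TQa^{-3}$ readings would be needed, stop and return $0$.

Every stage $j$ uses the same Poisson processes. Each process need only be generated below the largest threshold applied to it so far. A stage requires one convex minimization, one fixed-point solve, and $2T$ evaluations of $\Phi_0$ and $L$, with the associated sampling and $Q\times Q$ linear algebra. No training set or subdivision of $\mathcal D$ is involved.

### 2.5. A priori error analysis

Throughout this subsection we assume
$$\|u\|\le R,\qquad\min_{\theta\in\Theta}\|r(u;\theta)\|\le\epsilon.\tag{8}$$
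We compare Algorithm 1 with an *ideal procedure*. It has no limit on the number of readings, and it draws the $\bar\theta_j$ uniformly from $\mathcal E(u,s_j)$, independently of each other and of the Poisson processes. In the ideal procedure, the whole family $(\bar\theta_j,v_{j,t})_{j\le J}$ is independent of $\mathcal N_t$, for each $t$.

#### 2.5.1. Estimates for the ideal procedure

**Proposition 4.** *The ideal procedure satisfies*
$$s_{j+1}\,\mathbb E\|u-w_j\|^2\le48Qa^{-2},\qquad j=1,\dots,J+1,\tag{9}$$
*and its expected number of readings is at most $904\,TQa^{-3}$.*

*Proof.* Write $\theta_j=\theta_{u,s_j}$, $\rho_j=\|r(u;\theta_j)\|$ and $F_j=F_{u,s_j}(\theta_j)$. By (3) and (8),
$$0\le F_j\le Q+s_j\epsilon^2\le2Q.\tag{10}$$
For $i<j$ we have $F_j=F_{u,s_i}(\theta_j)+(s_j-s_i)\rho_j^2$ and $s_j\ge2s_i$. Hence (7) gives
$$|\theta_j-\theta_i|^2+\tfrac12s_j\rho_j^2\le F_j-F_i.\tag{11}$$
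In particular, $F_j$ is nondecreasing. For $1\le j\le J$, put $D_j=F_{j+2}-F_{j-1}+\zeta^2$. By (10) and telescoping,
$$D_j\le3Q,\qquad\sum_{j=1}^JD_j\le6Q+J\zeta^2\le7Q.\tag{12}$$

We claim that
$$e_{j,t}:=s_jb^t\,\mathbb E\|u-v_{j,t}\|^2\le16a^{-2}D_j,\qquad0\le t\le2T.\tag{13}$$
Consider first $t=0$. The contraction property gives $\|u-v_{j,0}\|\le2a^{-1}\|r(u;\bar\theta_j)\|$. Since $\bar\theta_j\in\mathcal E(u,s_j)$,
$$\sqrt{s_j}\,\|r(u;\bar\theta_j)\|\le\sqrt{s_j}\,\rho_j+\zeta.$$
Thus $e_{j,0}\le8a^{-2}(s_j\rho_j^2+\zeta^2)\le16a^{-2}D_j$, by (11) with $i=j-1$.

For the induction step, condition on $\bar\theta_j$ and $v_{j,t}$, and apply (5) with $\theta=\theta_{j+2}$. We use $s_jb^t\le s_{j+2}$, $b(1-a/2)\le1-a/4$, and $b\le5/4$. Together with (11), these give
$$\begin{aligned}e_{j,t+1}&\le(1-a/4)e_{j,t}+\tfrac54\big(a^{-1}s_{j+2}\rho_{j+2}^2+2|\theta_{j+2}-\theta_j|^2+2\zeta^2\big)\\&\le(1-a/4)e_{j,t}+\tfrac52a^{-1}D_j.\end{aligned}$$
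This preserves the bound (13).

Taking $t=2T$ in (13) proves (9) for $w_2,\dots,w_{J+1}$. For $w_1=0$, we have $s_2\|u\|^2\le Q(R/\epsilon)^2B^{-J}\le Q$, because $B\ge4$.

It remains to count readings. Fix $t$, and let $\varphi_{j,t}$ be the function in (6) for step $t$ of stage $j$. Almost surely, every point of $\mathcal N_t$ used in any stage lies below the graph of
$$2m\Big(\Lambda_*+\sum_{j=1}^J\varphi_{j,t}\Big).$$
This function is independent of $\mathcal N_t$. By (6), (12) and (13), the expected number of such points is at most
$$2m\Big(Q+\sum_je_{j,t}\Big)\le\frac4a\big(Q+112Qa^{-2}\big)\le452\,Qa^{-3}.$$
We sum over the $2T$ values of $t$. □

The decisive point is (12). The number of readings that a stage takes outside the common set is controlled by an increment of $F_j$, and the sum of these increments is bounded independently of the number of stages.

#### 2.5.2. Removal of the dependence on the data

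**Proposition 5.** *Suppose that $\min_\Theta F_{u,s}\le2Q$. For every $v\in\mathcal U$, the total variation distance between the uniform distributions on $\mathcal E(v,s)$ and $\mathcal E(u,s)$ is at most*
$$13\,Q^{5/4}\zeta^{-1}\big(s\|u-v\|^2\big)^{1/4}.$$

*Proof.* We omit the subscript $s$. Put $\delta=\sqrt s\,\|u-v\|$ and $\eta=13Q^{1/4}\zeta^{-1}\sqrt\delta$. The asserted bound is $Q\eta$, so we may assume $\eta<1$. Then $\delta<1$.

By (3), $\big||\xi|_v-|\xi|_u\big|\le\delta|\xi|$. Each of the two norms is therefore at most $1+\delta$ times the other. By (2), $|\sqrt{F_v}-\sqrt{F_u}|\le2\delta$ on $\Theta$, and so
$$\sqrt{F_u(\theta_v)}\le\sqrt{F_u(\theta_u)}+4\delta.$$
Now (7) gives
$$|\theta_v-\theta_u|_u^2\le8\delta\sqrt{2Q}+16\delta^2\le36\sqrt Q\,\delta.$$
The distance between the two centers is thus at most $12Q^{1/4}\sqrt\delta$ in either norm. Since
$$(1+\delta)(1-\eta)\zeta+12Q^{1/4}\sqrt\delta\le\zeta,$$
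each ellipsoid, shrunk by the factor $1-\eta$ about its center, lies in the other. The total variation distance equals
$$1-\frac{{\rm vol}(\mathcal E(u,s)\cap\mathcal E(v,s))}{\max\{{\rm vol}\,\mathcal E(u,s),\,{\rm vol}\,\mathcal E(v,s)\}},$$
which is at most $1-(1-\eta)^Q\le Q\eta$. □

Proposition 5 explains why a stage computes the state much more accurately than the next stage needs. The next center is then almost independent of the readings that produced it.

#### 2.5.3. Field estimates

**Theorem 1.** *Consider a contractive form of size $Q$ and gap $a$, and a library satisfying (1). Algorithm 1 takes at most*
$$Ca^{-4}Q\log(2JQ/a)$$
*readings. For every $u$ satisfying (8), it returns $u^*$ with $\|u-u^*\|\le22\epsilon/a$ with probability at least $3/4$.*

*Proof.* The bound on the number of readings is enforced by the stopping rule.

Consider Algorithm 1 without that rule, and run it with the same Poisson processes as the ideal procedure. Given these processes, the same deterministic map takes $\bar\theta_j$ to $w_{j+1}$ in both. As long as the two runs agree, couple their next draws maximally.

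By (9), the ideal procedure satisfies $s_j\mathbb E\|u-w_j\|^2\le48Q/(a^2B)$. By (10), Proposition 5 and Jensen's inequality, the probability that the runs ever differ is at most
$$13JQ^{5/4}\zeta^{-1}\Big(\frac{48Q}{a^2B}\Big)^{1/4}\le69\Big(\frac{JQ}a\Big)^{3/2}B^{-1/4}<\frac1{20}.$$

In the ideal procedure, (9) also gives $\mathbb E\|u-w_{J+1}\|^2\le48\epsilon^2/a^2$. By Markov's inequality, its error exceeds $22\epsilon/a$ with probability less than $1/10$. By Proposition 4, it needs more than $10^4TQa^{-3}$ readings with probability less than $1/10$. Outside these three events, Algorithm 1 is not stopped and has the stated accuracy. □

**Theorem 2.** *Consider a model of class (M) or (S) and a library satisfying (1). Let $R\ge2\epsilon>0$ and $J=\lceil\log_2(R/\epsilon)\rceil$. For every state with $\|u^{\rm true}\|\le R$ and ${\rm dist}(u^{\rm true},\mathcal M^{\rm bk})\le\epsilon$, Algorithm 1 achieves*
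$$\|u^{\rm true}-u^*\|\le44\kappa^2\epsilon$$
*with probability at least $3/4$. Its number of readings satisfies*
$$M\le C\kappa^8P\log(2\kappa PJ)\ \text{ in class (M)},\qquad M\le C\kappa^8P^2\log(2\kappa PJ)\ \text{ in class (S)}.$$

*Proof.* Apply Theorem 1 to the contractive forms of Proposition 1. □

No Kolmogorov width appears in Theorem 2, nor any inf-sup constant between background and sensors. The accuracy enters the count only through $\log\log(R/\epsilon)$.

*Remark 1.* The failure probability can be reduced to $p$ by $\mathcal O(\log(1/p))$ independent runs. If $\tau$ is the error bound for one run, select an output within $2\tau$ of more than half of the outputs. When a majority of the runs succeed, such an output exists and its error is at most $3\tau$.

### 2.6. Update spaces

In [1], an update space represents the part of the state that the model does not anticipate. Here it can also compensate for a lack of coercivity, much as feedback on low modes does in [16].

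**Proposition 6.** *Let $\Pi$ be the orthogonal projection onto a space $\mathcal W\subset\mathcal U$ of dimension $n\ge1$. Let $G$ be as in class (M), with strong monotonicity replaced by the Gårding inequality*
$$(G(v;\mu)-G(w;\mu),v-w)\ge\alpha\|v-w\|^2-\gamma\|\Pi(v-w)\|^2.$$
*Assume (1), $R\ge2\epsilon$ and $\|u\|\le R$. Suppose that some $\mu\in\mathcal D$ satisfies $\|G(u;\mu)\|\le\gamma R$ and $\|(I-\Pi)G(u;\mu)\|\le\alpha\epsilon$. Then $C\kappa^8(P+n)\log(2\kappa(P+n)J)$ readings suffice to obtain $\|u-u^*\|\le44\epsilon$ with probability at least $3/4$.*

*Proof.* Let $(\phi_i)$ be an orthonormal basis of $\mathcal W$. For $z\in\mathbb R^n$ with $|z|^2\le n$, set
$$\tilde G(v;\mu,z)=G(v;\mu)+\gamma\Pi v-2\gamma Rn^{-1/2}\sum_iz_i\phi_i.$$
This map is strongly monotone with constant $\alpha$ and Lipschitz with constant $2\gamma$. As in Proposition 1, $\Phi=v-\alpha(2\gamma)^{-2}\tilde G$ is a contractive form of size $P+n$ and gap $a=1/(8\kappa^2)$. Indeed, the columns associated with $z$ are constant in $v$ and do not affect the first inequality in (3).

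Since $\|\Pi(G(u;\mu)+\gamma u)\|\le2\gamma R$, some admissible $z$ gives $\tilde G(u;\mu,z)=(I-\Pi)G(u;\mu)$. The defect is then at most $2a\epsilon$. Apply Theorem 1 with this tolerance. The value of $J$ increases by $\mathcal O(\log2\kappa)$, which is absorbed in the stated bound. □

## 3. SYNTHETIC PROBLEMS: LOWER BOUNDS

### 3.1. The powers of $P$ are optimal

**Theorem 3.** *For every $P$ there are models of classes (M) and (S), on Euclidean spaces with coordinate observations and with $\kappa\le C$, that have the following property. Suppose a randomized sequential procedure takes at most $M$ readings and estimates each $u\in\mathcal M^{\rm bk}$ of norm one to within $1/2$ with probability at least $3/4$. Then*
$$M\ge\tfrac34P-1\ \text{ in class (M)},\qquad M\ge\tfrac1{64}P^2-1\ \text{ in class (S)}.$$

*Proof.* Suppose $\mathcal M^{\rm bk}$ contains $n$ coordinate unit vectors. Fix the random choices of the procedure, and consider the at most $M$ coordinates that it reads when all answers are zero. All unit vectors in other coordinates produce the same output, which is within $1/2$ of at most one of them. The procedure thus succeeds on at most $M+1$ of the $n$ vectors. Averaging gives $M+1\ge3n/4$. For class (M), take $G(v;\mu)=v-\mu$ and $n=P$.

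For class (S), we construct a manifold containing at least $P^2/48$ coordinate vectors. There is a family of at most $4P^2$ vectors $c\in\{\pm1\}^P$ whose coordinates are unbiased and four-wise independent under the uniform distribution on the family [17]. For this distribution,
$$\mathbb E(c\cdot y)^4\le3|y|^4\qquad\forall y\in\mathbb R^P.\tag{14}$$
For any sign vector $c'$, the fraction of members with $c\cdot c'\ge P/2$ is therefore at most $48/P^2$. Greedy selection yields a subset $\mathcal C$ with $|\mathcal C|\ge P^2/48$ and $c\cdot c'<P/2$ for distinct members.

Let $\mathcal U=\mathbb R^P\times\mathbb R^{\mathcal C}$ and $\mathcal D=[-1,1]^P$. Put $d_c=c\cdot\mu/P$, $D={\rm diag}(d_c)$, and $(Sv)_c=d_c\,(c\cdot v)/\sqrt P$. Both $D$ and $S$ are linear in $\mu$. Define
$$A(\mu)=\begin{pmatrix}I&-S^T\\S&I-D\end{pmatrix},\qquad f(\mu)=\begin{pmatrix}-\mu/\sqrt P\\0\end{pmatrix}.$$
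For $\mu=c\in\mathcal C$ we have $d_c=1$, so the coordinate vector $(0,e_c)$ solves the equation.

It remains to bound $\kappa$. By (14) and the Cauchy–Schwarz inequality,
$$|Sv|^2\le P^{-3}\cdot4P^2\cdot3|\mu|^2|v|^2\le12|v|^2.$$
Since $|d_c|\le1$, it follows that $\|A(\mu)\|\le C$.

Distinct $c,c'\in\mathcal C$ satisfy $d_c+d_{c'}\le|\mu|\,|c+c'|/P<\sqrt3$. Hence at most one index has $d_c>9/10$. Split $w\in\mathbb R^{\mathcal C}$ as $w'+w''$, where $w''$ is the component at that index, or zero if there is none. The Schur complement $\Sigma=SS^T+I-D$ satisfies
$$w^T\Sigma w\ge|S^Tw|^2+\tfrac1{10}|w'|^2.$$
Since $|S^Te_c|=|d_c|$, we also have
$$\tfrac9{10}|w''|\le|S^Tw''|\le|S^Tw|+\sqrt{12}\,|w'|.$$
Thus $|w|^2\le Cw^T\Sigma w$, and block elimination gives $\|A(\mu)^{-1}\|\le C$. □

### 3.2. The sensors cannot be fixed in advance

Let $\mathcal U=\{v\in H^1(0,1):v(0)=0\}$, with $\|v\|=\|v'\|_{L^2}$ and $\ell_x(v)=v'(x)$.

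**Theorem 4.** *For every $P\ge2$ there is a linear convection–diffusion model of class (M) on $\mathcal U$, with $\kappa=7$, for which the following holds. Consider the task of estimating each $u\in\mathcal M^{\rm bk}$ to within $2^{-9P}$ with probability at least $3/4$.*

1. *Algorithm 1 accomplishes the task with $CP\log P$ readings.*
2. *Any estimator based on $u$ and $u'$ at $M$ points chosen in advance, possibly at random, needs $M\ge2^{P-3}$.*
3. *Any estimator with values in an affine space of dimension at most $M$ chosen in advance, possibly at random, needs $M\ge2^{P-3}$. This includes PBDW with any fixed background and any $M$ fixed observation functionals.*

*Proof.* Write $n=P-1$ and $\mu=(y,t)\in[-1,1]^n\times[-1,1]$. For $\sigma\in\{\pm1\}^n$, let $h_\sigma(y)=(n-\sigma\cdot y)/2\in[0,n]$. We use the partial fraction expansion
$$\omega(h):=\frac{\prod_{i=1}^n(i-h)}{\prod_{i=0}^n(n+i+h)}=\sum_{i=0}^n\frac{c_i}{n+i+h},\qquad c_i=(-1)^i\binom{2n+i}n\binom ni.$$
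Here $|c_i|\le16^n$, $\omega(1)=\dots=\omega(n)=0$, and $n\omega(0)=\binom{2n}n^{-1}\ge4^{-n}$.

Divide $(0,1)$ into $2^n$ equal cells indexed by $\sigma$. Divide each cell into $2n+4$ intervals of length $l=2^{-n}/(2n+4)\ge4^{-P}$. In cell $\sigma$, define coefficients from left to right as follows.

| Intervals | $p$ | $q$ | $f$ |
|---|---|---|---|
| first $n+1$, indexed by $i=0,\dots,n$ | $(n+i+h_\sigma(y))/n$ | $0$ | $16^{-n}c_i$ |
| middle two | $1$ | $1/2$, then $-1/2$ | $0$ |
| last $n+1$, indexed by $i=0,\dots,n$ | $(n+i+h_\sigma(y))/n$ | $0$ | $-16^{-n}c_i$ |

The model is
$$(G(v;\mu),w)=\int_0^1(pv'-tqv-f)\,w'\,dx.$$
It is affine in $\mu$. Since $1\le p\le3$ and $\|v\|_{L^2}\le\|v\|$, we may take $\alpha=1/2$ and $\gamma=7/2$. All solutions have norm at most $2$. Theorem 2 with $R=2$ and $\epsilon=2^{-9P}/(44\cdot49)$ proves assertion 1.

The solution satisfies $pu'=tqu+f$. Starting from zero at the left end of cell $\sigma$, it reaches the value $l\,16^{-n}n\,\omega(h_\sigma(y))$ after the first group of intervals. It has the same value after the middle pair, and it returns to zero at the right end of the cell.

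Take $y=\sigma$. Then $u$ vanishes on the middle pair of every other cell, and it enters the middle pair $I_\sigma$ of cell $\sigma$ with a value $H\ge64^{-n}l$. Consequently
$$g_\sigma=u^{{\rm bk},(\sigma,1)}-u^{{\rm bk},(\sigma,0)}$$
is supported in $I_\sigma$, where $|g_\sigma'|\ge H/2$. The closed intervals $I_\sigma$ are disjoint. The functions $g_\sigma$ are therefore orthogonal, and
$$\|g_\sigma\|\ge64^{-n}l^{3/2}/\sqrt2\ge4\cdot2^{-9P}.$$

If the task is accomplished, then for each $\sigma$ the estimator succeeds on both $(\sigma,0)$ and $(\sigma,1)$, with the same random choices, with probability at least $1/2$. The expected number of such $\sigma$ is at least $2^{n-1}$.

In case 2, each such $I_\sigma$ must contain a sensor, since otherwise the two states give the same data. Thus $M\ge2^{n-1}$.

In case 3, each such $g_\sigma/\|g_\sigma\|$ is within $1/2$ of the linear part of the affine space, so its projection has squared norm at least $3/4$. These squared norms sum to at most $M$. Thus $M\ge\frac342^{n-1}\ge2^{P-3}$. □

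## 4. PHYSICAL PROBLEM: ACOUSTIC RESONATOR

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $\mathcal U=L^2(\Omega;\mathbb C)$. The observations are the real and imaginary parts of the pressure at a point. The best-knowledge model is
$$-\Delta u-k^2c(x;\mu)u=f(\mu),\qquad\mu\in[-1,1]^P.$$
Here $\Delta$ is the weak Neumann Laplacian and $k>0$. The source $f(\mu)\in H^1(\Omega)'$ is affine in $\mu$ and may include a speaker on the wall. The complex coefficient $c$ is affine in $\mu$, measurable in $x$, and bounded by one in modulus. It can describe an unknown frequency, sound speed distribution and absorption. We do not assume that the equation is well posed.

Let $\lambda_1\le\lambda_2\le\cdots$ be the Neumann eigenvalues. Choose $N$ with $\lambda_{N+1}\ge3k^2$, and let $\Pi$ project onto the first $N$ eigenfunctions.

**Theorem 5.** *Suppose $u^{\rm true}\in H^1(\Omega)$ satisfies the model for some $\mu$, with an unanticipated source $g\in H^1(\Omega)'$ added to $f(\mu)$. Let $R\ge2\epsilon>0$ be known bounds such that*
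$$\|u^{\rm true}\|_{L^2}\le R,\qquad\|(I-\Pi)(k^2-\Delta)^{-1}g\|_{L^2}\le\epsilon.$$
*Then*
$$M\le C(P+N)\log\big(2(P+N)\lceil\log_2(R/\epsilon)\rceil\big)$$
*pressure readings suffice to obtain $\|u^{\rm true}-u^*\|_{L^2}\le44\epsilon$ with probability at least $3/4$. The constant $C$ is absolute.*

*Proof.* Let $\phi_1,\dots,\phi_{2N}$ be an orthonormal basis of the range of $\Pi$ over $\mathbb R$. For $|z|^2\le2N$, set
$$\Phi(v;\mu,z)=(I-\Pi)(k^2-\Delta)^{-1}\big[k^2(1+c(\cdot;\mu))v+f(\mu)\big]+\frac R{\sqrt{2N}}\sum_iz_i\phi_i.$$
Its Lipschitz constant in $v$ is at most $2k^2/(k^2+\lambda_{N+1})\le1/2$. Averaging over the vertices of the cube gives (3). This is therefore a contractive form of size $P+2N$ and gap $1/2$.

Choose $z$ so that the last term equals $\Pi u^{\rm true}$. The defect is then $(I-\Pi)(k^2-\Delta)^{-1}g$, and Theorem 1 applies. □

By Weyl's law, one may take $N=\mathcal O((1+k)^d)$, with a constant depending on $\Omega$. The bound remains valid at resonances. For $g\in L^2(\Omega)$, the defect is at most $\|g\|_{L^2}/\lambda_{N+1}=\mathcal O(N^{-2/d})$. Thus, given a bound on $\|g\|_{L^2}$, increasing $N$ gives the error $M^{-2/d}$ up to logarithms even when the model is wrong. This is the $L^2$ rate anticipated for the PBDW update in [1].

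A microphone of finite width returns point values of a filtered field $\tilde u$. Theorem 1 applies to $\tilde u$, whose defect exceeds that of $u^{\rm true}$ by at most $\frac32\|\tilde u-u^{\rm true}\|_{L^2}$.

## 5. CONCLUSIONS AND PERSPECTIVES

For affine models of bounded condition number, with noise-free observations satisfying (1), estimation to a known level of model error requires in the worst case about $P$ sequential readings for strongly monotone problems and about $P^2$ for inf-sup stable problems. The upper and lower bounds differ by the factor $\log(P\log(R/\epsilon))$. A fixed array or a fixed linear background can be exponentially more expensive.

Several questions remain. We do not know whether the logarithmic factor can be removed, or whether the quadratic lower bound occurs for a standard scalar PDE. The numerical constants and the power $\kappa^8$ have not been optimized, and we have not tested the procedure experimentally. It would also be useful to obtain the same count without a known bound on the model error, and to account for measurement noise and the travel time of the robot.

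## REFERENCES

1. Maday Y, Patera AT, Penn JD, Yano M. A parameterized-background data-weak approach to variational data assimilation: formulation, analysis, and application to acoustics. *International Journal for Numerical Methods in Engineering* 2015; **102**:933–965.
2. Binev P, Cohen A, Dahmen W, DeVore R, Petrova G, Wojtaszczyk P. Data assimilation in reduced modeling. *SIAM/ASA Journal on Uncertainty Quantification* 2017; **5**:1–29.
3. Binev P, Cohen A, Mula O, Nichols J. Greedy algorithms for optimal measurements selection in state estimation using reduced models. *SIAM/ASA Journal on Uncertainty Quantification* 2018; **6**:1101–1126.
4. Cohen A, Dahmen W, DeVore R, Fadili J, Mula O, Nichols J. Optimal reduced model algorithms for data-based state estimation. arXiv:1903.07938.
5. Cohen A, Dahmen W, Mula O, Nichols J. Nonlinear reduced models for state and parameter estimation. arXiv:2009.02687.
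6. Cohen A, Dolbeault M, Mula O, Somacal A. Nonlinear approximation spaces for inverse problems. arXiv:2209.09314.
7. Alberti GS, Poletti D, Sanna S, Santacesaria M. Analytic inverse problems with finitely many random measurements. arXiv:2608.14324.
8. Wang S. Global polynomial-time estimation in statistical nonlinear inverse problems via generalized stability. arXiv:2601.09007.
9. Baraniuk RG, Wakin MB. Random projections of smooth manifolds. *Foundations of Computational Mathematics* 2009; **9**:51–77.
10. Cohen A, Migliorati G. Optimal weighted least-squares methods. *SMAI Journal of Computational Mathematics* 2017; **3**:181–203.
11. Gruhlke R, Nouy A, Trunschke P. Optimal sampling for stochastic and natural gradient descent. arXiv:2402.03113.
12. Rozza G, Huynh DBP, Patera AT. Reduced basis approximation and a posteriori error estimation for affinely parametrized elliptic coercive partial differential equations. *Archives of Computational Methods in Engineering* 2008; **15**:229–275.
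13. Arras B, Bachmayr M, Cohen A. Sequential sampling for optimal weighted least squares approximations in hierarchical spaces. *SIAM Journal on Mathematics of Data Science* 2019; **1**:189–207.
14. Saks M, Zhou S. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences* 1999; **58**:376–403.
15. Kingman JFC. *Poisson Processes*. Oxford University Press, 1993.
16. Azouani A, Olson E, Titi ES. Continuous data assimilation using general interpolant observables. *Journal of Nonlinear Science* 2014; **24**:277–304.
17. Alon N, Babai L, Itai A. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms* 1986; **7**:567–583.
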